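\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ptar}{P^{\mathrm{tar}}}
\newcommand{\Ppre}{P^{\mathrm{pre}}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\LipKL}{D_{\mathrm{KL}}^{L}}
\newcommand{\supp}{\operatorname{supp}}

\title{Deriving the CVaR-Penalized Wasserstein Gradient Flow via an Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
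\maketitle

\begin{abstract}
Generative models can be fine-tuned toward heavy-tailed targets along the Wasserstein gradient flow of the Lipschitz-regularized KL divergence, penalized by a smoothed Conditional Value-at-Risk (CVaR) discrepancy. The main theorem of Gamage et al.\ identifies the variational derivative that drives this flow. Both terms of the loss are optimal values, and the existing proof depends on showing that their optimizers converge as a perturbation vanishes. We give a short, self-contained proof in which no perturbed problem is solved. Exponentials of $L$-Lipschitz functions form a convex set, so the dual problem of the divergence is a log-optimal portfolio problem. An argument of Barron and Cover then bounds the linearization error by a relative entropy, which is quadratic in the perturbation. The CVaR term needs only the convexity of one function of a real variable.
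\end{abstract}

\section{Introduction}

Wasserstein gradient flows \cite{JKO,Otto} turn a loss on probability measures into a particle algorithm: particles descend the gradient of the variational derivative of the loss. To learn a heavy-tailed target $\Ptar$ from the output $\Ppre$ of a pre-trained model, Gamage, Gu, Zhang, Chen, Katsoulakis and Rey-Bellet \cite{Gamage} use the loss
\begin{equation}\label{eq:loss}
\F(Q;\Ptar)=\LipKL(Q\|\Ptar)+\lambda\big(\Delta C_h(Q;\Ptar)\big)^2,
\end{equation}
where $\LipKL$ is the Lipschitz-regularized KL divergence and $\Delta C_h(Q;\Ptar)=\CVaR^{\Ptar,g}_{\alpha,h}-\CVaR^{Q,g}_{\alpha,h}$ compares the smoothed CVaRs of a risk function $g$. Their main theorem \cite[Theorem 2.6]{Gamage} computes the variational derivative of $\F$, and with it the velocity field of the flow.

The divergence is a supremum, and the CVaR an infimum, of affine functions of $Q$. Inserting the optimizer for $Q$ into the problem for $Q+\epsilon\rho$ bounds each difference quotient on one side. The work lies in the other side. For the CVaR, \cite{Gamage} follows the root of a perturbed quantile equation and proves that it converges. For the divergence, it quotes the first variation formula of \cite{Chen}, which extends those of \cite{DM,Gu} to arbitrary targets; see \cite{Baptista} for other transport costs. The proof in \cite{Gu} differentiates the divergence off a countable set of values of $\epsilon$, extracts a convergent subsequence of the perturbed optimizers, and identifies its limit. The general envelope theorem of Danskin \cite{Danskin,BS} rests on the same convergence of optimizers.

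In this paper, we prove the theorem without that step. The proof has three features.
\begin{itemize}
\item[\textbf{(I)}] The divergence is differentiated by the single inequality
\[
0\le \LipKL(\mu\|\Ptar)-\LipKL(Q\|\Ptar)-\int\phi^*\,d(\mu-Q)\le \KL(\mu\|Q),
\]
where $\phi^*$ is the optimal potential for $Q$. At $\mu=Q+\epsilon\rho$ the right side is $O(\epsilon^2)$.
\item[\textbf{(II)}] The CVaR is differentiated without its quantile equation. A competitor far from the minimizer loses more than the perturbation can return, and a nearby one gains almost nothing.
\item[\textbf{(III)}] No result of \cite{Gamage,Chen,Gu} is used, and no envelope or implicit function theorem. Compactness enters once, to construct the function $\phi^*$ that appears in the statement.
\end{itemize}

The mechanism behind (I) comes from portfolio theory. The log-optimal wealth $W^*$ in a convex family satisfies $\E[W/W^*]\le1$ for every competitor $W$ \cite{BellCover,LRR}, and our derivation of this fact is the standard one \cite[Proposition 6.3]{RW}. Barron and Cover \cite{BC} used it to bound by a relative entropy the growth rate lost by investing under the wrong distribution. A bound of the same shape for Sinkhorn's algorithm is known as relative smoothness \cite{AKL}. Dupuis and Mao \cite[Section 3]{DM} already write their divergence as a maximal expected log-likelihood ratio. What we add is the observation that these ratios form a convex set, so that the Barron--Cover argument applies and yields the first variation. We are not aware of an earlier statement of (I). The estimate in (II) is an instance of the growth-condition technique of perturbation analysis \cite{BS}.

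Section \ref{sec:main} contains the whole proof, and Section \ref{sec:concl} concludes. Appendix \ref{app}, on which the theorem does not depend, extends the formula to one-sided perturbations and treats the unsmoothed CVaR.

\section{Variational derivative of the penalized loss}\label{sec:main}

Fix $L,\lambda,h>0$, $\alpha\in(0,1)$ and a measurable $g:\R^d\to[0,\infty)$, and abbreviate $P=\Ptar$. Let $\mathcal P_1$ be the set of probability measures on $\R^d$ with a finite first moment. The standing assumption and the perturbations are those of \cite{Gamage}.

\begin{Assumption}\label{ass}
$Q\in\mathcal P_1$, $\E_Q[g]<\infty$ and $\E_P[g]<\infty$.
\end{Assumption}

\begin{Definition}[Admissible perturbations]
Let $\rho$ be a signed measure of total mass zero with $\int(1+\|x\|+g)\,d|\rho|<\infty$, and put $Q^\epsilon=Q+\epsilon\rho$. We call $\rho$ \emph{right-admissible} if $Q^\epsilon\ge0$ for some $\epsilon>0$, and \emph{admissible} if $\rho$ and $-\rho$ are both right-admissible. A function $\Phi$ is the variational derivative of a functional $J$ at $Q$ if $\frac{d}{d\epsilon}J(Q^\epsilon)|_{\epsilon=0}=\int\Phi\,d\rho$ for every admissible $\rho$.
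\end{Definition}

\paragraph{Lipschitz-regularized KL divergence}
Let $\Gamma_L$ be the set of $L$-Lipschitz functions on $\R^d$. For $\mu\in\mathcal P_1$, the divergence is
\begin{equation}\label{eq:dual}
D(\mu):=\LipKL(\mu\|P)=\sup_{\psi\in\Gamma_L}\big\{\E_\mu[\psi]-\log\E_P[e^\psi]\big\}.
\end{equation}
This is the formula through which \cite{Gamage} defines $\phi^*$, and the only one we use. It equals the infimal convolution $\inf_\gamma\{\KL(\gamma\|P)+L\mathcal W_1(\mu,\gamma)\}$ by \cite{DM}. Adding a constant to $\psi$ does not change the objective, so
\begin{equation}\label{eq:norm}
D(\mu)=\sup_{\psi\in\K}\E_\mu[\psi],\qquad \K:=\{\psi\in\Gamma_L:\E_P[e^\psi]=1\}.
\end{equation}
The first lemma only says that $\phi^*$ is well defined. It is known \cite{DM,Chen}, and we include a proof for completeness.

\begin{Lemma}[The potential]\label{lem:pot}
$D$ is finite on $\mathcal P_1$. For $\mu=Q$ the supremum in \eqref{eq:norm} is attained, and all maximizers agree on $\mathcal S=\supp Q\cup\supp P$. If $\phi$ is a maximizer, then so is
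\begin{equation}\label{eq:ext}
\phi^*(x):=\inf_{y\in\supp P}\{\phi(y)+L\|x-y\|\}=\inf_{y\in\mathcal S}\{\phi(y)+L\|x-y\|\}.
\end{equation}
\end{Lemma}

\begin{proof}
Every $\psi\in\K$ has $\psi(0)\le b:=-\log\E_P[e^{-L\|x\|}]$, so $D(\mu)\le b+L\E_\mu\|x\|$. Along a maximizing sequence for $Q$, the values $\psi_n(0)\ge\E_Q[\psi_n]-L\E_Q\|x\|$ are also bounded below. By Arzel\`a--Ascoli, a subsequence converges pointwise to some $\phi\in\Gamma_L$. Dominated convergence gives $\E_Q[\phi]=D(Q)$, and Fatou's lemma gives $\E_P[e^\phi]\le1$. Strict inequality would contradict \eqref{eq:dual}, so $\phi\in\K$.

For $\psi\in\K$, testing \eqref{eq:dual} with $(\phi+\psi)/2$ and using $\log z\le z-1$ gives
\begin{equation}\label{eq:mid}
\E_Q[\psi-\phi]\le2\log\E_P\big[e^{(\phi+\psi)/2}\big]\le-\E_P\big[(e^{\psi/2}-e^{\phi/2})^2\big].
\end{equation}
Thus all maximizers agree on $\supp P$ and define the same $\phi^*$. This function is $L$-Lipschitz, is at least $\phi$, and equals $\phi$ on $\supp P$. It is therefore a maximizer, and equals $\phi$ on $\supp Q$ as well. Finally, $\phi(y)+L\|x-y\|\ge\phi^*(x)$ wherever $\phi(y)=\phi^*(y)$, so the two infima coincide.
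\end{proof}

The next proposition is the heart of the proof. It uses nothing about $\phi^*$ except that it is a maximizer.

\begin{Proposition}[Entropy bound]\label{prop:ent}
For every $\mu\in\mathcal P_1$,
\begin{equation}\label{eq:ent}
0\le D(\mu)-\E_\mu[\phi^*]\le\KL(\mu\|Q).
\end{equation}
Consequently, $D(Q^\epsilon)=D(Q)+\epsilon\int\phi^*\,d\rho+O(\epsilon^2)$ for every admissible $\rho$.
\end{Proposition}

\begin{proof}
The lower bound holds because $\phi^*\in\K$. For the upper bound, let $\psi\in\K$ and $u=\psi-\phi^*$. In terms of $W=e^\psi$, membership in $\K$ reads
\[
W(x)\le e^{L\|x-y\|}\,W(y)\quad\text{for all }x,y,\qquad\E_P[W]=1,
\]
and these conditions are linear in $W$. Hence $\log\big((1-t)e^{\phi^*}+te^\psi\big)\in\K$ for $0<t<1$, and the maximality of $\phi^*$ gives
\[
\E_Q\big[t^{-1}\log(1-t+te^u)\big]\le0.
\]
By the concavity of the logarithm, the integrand is at least the integrable function $u$. It tends to $e^u-1$ as $t\downarrow0$, so Fatou's lemma yields $\E_Q[e^u]\le1$. We may assume $\mu=wQ$, since otherwise $\KL(\mu\|Q)=\infty$. Integrating Young's inequality $wu\le w\log w-w+e^u$ against $Q$ gives $\E_\mu[u]\le\KL(\mu\|Q)$. The supremum over $\psi$ is \eqref{eq:ent}.

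If $\rho$ is admissible, then $Q\pm\epsilon_0\rho\ge0$ for some $\epsilon_0>0$, so $\rho=fQ$ with $|f|\le1/\epsilon_0$ and $\E_Q[f]=0$. For $|\epsilon|<\epsilon_0$,
\[
\KL(Q^\epsilon\|Q)=\E_Q[(1+\epsilon f)\log(1+\epsilon f)]\le\E_Q[(1+\epsilon f)\,\epsilon f]=\epsilon^2\,\E_Q[f^2].
\]
Now apply \eqref{eq:ent} to $\mu=Q^\epsilon$, for which $\E_\mu[\phi^*]=D(Q)+\epsilon\int\phi^*\,d\rho$.
\end{proof}

\paragraph{Conditional Value-at-Risk}
The softplus $r_h(z)=h\log(1+e^{z/h})$ is $1$-Lipschitz and strictly convex, with $r_h(z)\ge z^+$ and $r_h'(z)=\sigma(z/h)$, where $\sigma(t)=1/(1+e^{-t})$. The smoothed CVaR \cite{KS,RU} is
\[
\CVaR^{Q,g}_{\alpha,h}=\inf_{y\in\R}F(y),\qquad F(y):=y+\frac{1}{1-\alpha}\,\E_Q[r_h(g-y)].
\]
The function $F$ is finite and strictly convex, and $F(y)\ge\max\{y,-\frac{\alpha}{1-\alpha}y\}$ because $g\ge0$. It therefore has a unique minimizer $q=q^{Q,g}_{\alpha,h}$.

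\begin{Proposition}[Derivative of the smoothed CVaR]\label{prop:cvar}
Let $\rho$ be right-admissible and put $R(y)=\frac1{1-\alpha}\int r_h(g-y)\,d\rho$. As $\epsilon\to0$ through values with $Q^\epsilon\ge0$,
\[
\CVaR^{Q^\epsilon,g}_{\alpha,h}=\CVaR^{Q,g}_{\alpha,h}+\epsilon R(q)+o(\epsilon).
\]
\end{Proposition}

\begin{proof}
The left side is $\inf_y\{F(y)+\epsilon R(y)\}$, and $R$ is Lipschitz with constant $\kappa=|\rho|(\R^d)/(1-\alpha)$. Fix $\delta>0$ and let $c_\delta=\min_\pm\{F(q\pm\delta)-F(q)\}/\delta>0$. By convexity, $F(y)-F(q)\ge c_\delta|y-q|$ whenever $|y-q|\ge\delta$. Hence, if $|\epsilon|\kappa\le c_\delta$, then for all $y$
\begin{equation}\label{eq:cvar}
(F+\epsilon R)(y)-(F+\epsilon R)(q)\ge F(y)-F(q)-|\epsilon|\kappa|y-q|\ge-|\epsilon|\kappa\delta.
\end{equation}
The infimum is thus within $|\epsilon|\kappa\delta$ of $F(q)+\epsilon R(q)$, and $\delta$ was arbitrary.
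\end{proof}

Together, the two propositions give \cite[Theorem 2.6]{Gamage}.

\begin{Theorem}\label{thm}
Under Assumption \ref{ass}, the loss \eqref{eq:loss} has the variational derivative
\begin{equation}\label{eq:vd}
\frac{\delta\F(Q;\Ptar)}{\delta Q}=\phi^*-\frac{2\lambda}{1-\alpha}\,\Delta C_h(Q;\Ptar)\,r_h\big(g-q^{Q,g}_{\alpha,h}\big).
\end{equation}
If $g\in C^1$, its Wasserstein gradient flow is therefore the transport equation
\begin{equation}\label{eq:pde}
\partial_tQ_t+\nabla\cdot(Q_t\,v_{Q_t})=0,\qquad v_Q=-\nabla_x\frac{\delta\F(Q;\Ptar)}{\delta Q},\qquad Q_0=\Ppre,
\end{equation}
whose velocity at every point of differentiability of $\phi^*$ is
\begin{equation}\label{eq:vel}
v_Q=-\nabla\phi^*+\frac{2\lambda}{1-\alpha}\,\Delta C_h(Q;\Ptar)\,\sigma\Big(\frac{g-q^{Q,g}_{\alpha,h}}{h}\Big)\nabla g.
\end{equation}
\end{Theorem}

\begin{proof}
Let $\rho$ be admissible. At $\epsilon=0$, the derivative of $D(Q^\epsilon)$ is $\int\phi^*\,d\rho$ by Proposition \ref{prop:ent}, and that of $\Delta C_h(Q^\epsilon;\Ptar)$ is $-R(q)$ by Proposition \ref{prop:cvar}. By the chain rule,
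\[
\frac{d}{d\epsilon}\F(Q^\epsilon;\Ptar)\Big|_{\epsilon=0}=\int\phi^*\,d\rho-2\lambda\,\Delta C_h(Q;\Ptar)\,R(q),
\]
which is \eqref{eq:vd}. Taking the gradient in $x$ gives \eqref{eq:vel}.
\end{proof}

As in \cite{Gamage}, equation \eqref{eq:pde} is what is meant by the gradient flow of a functional with a given variational derivative. Neither that theorem nor this one asserts that the equation is well posed.

\begin{Remark}[Quadratic remainder]
Since $r_h'$ and $r_h''>0$ are bounded and continuous, $F$ is $C^2$ and $c_\delta/\delta\to F''(q)/2>0$ as $\delta\downarrow0$. For $\rho\ne0$ and small $\epsilon\neq0$ we may thus take $\delta=4\kappa|\epsilon|/F''(q)$ in \eqref{eq:cvar}. The linearization of $\F$ along an admissible perturbation therefore has error $O(\epsilon^2)$.
\end{Remark}

\section{Conclusion}\label{sec:concl}

The velocity field of the CVaR-penalized flow can be derived from the optimizers at $Q$ alone. For the divergence, mixing exponentials of potentials gives $\E_Q[e^{\psi-\phi^*}]\le1$, and Young's inequality turns this into an entropy bound that does not involve $L$, $d$ or the target. For the penalty, the convexity of the smoothed Rockafellar--Uryasev objective is enough.

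\appendix
\section{One-sided perturbations and the unsmoothed CVaR}\label{app}

\subsection{Mass added outside the support}

A perturbation that is only right-admissible may put mass where $Q$ has none, and then the right side of \eqref{eq:ent} is infinite. The first variation formula of \cite{DM,Gu,Chen} covers this case too. We recover it from \eqref{eq:mid}, again without solving a perturbed problem.

\begin{Proposition}\label{prop:one}
If $\rho$ is right-admissible, then $D(Q^\epsilon)=D(Q)+\epsilon\int\phi^*\,d\rho+o(\epsilon)$ as $\epsilon\downarrow0$. Hence \eqref{eq:vd} also gives the right derivative of $\F$ along every right-admissible $\rho$.
\end{Proposition}

\begin{proof}
Choose $\epsilon_0>0$ with $\nu:=Q^{\epsilon_0}\in\mathcal P_1$. For $0<\epsilon<\epsilon_0$ put $t=\epsilon/\epsilon_0$ and $s=(1-t)/t$, so that $Q^\epsilon=t(sQ+\nu)$. With $u$ ranging over $\K-\phi^*$,
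\[
0\le\frac{D(Q^\epsilon)-\E_{Q^\epsilon}[\phi^*]}{t}\le\E_\nu[m_s],\qquad m_s(x):=\sup_u\{u(x)+s\,\E_Q[u]\}.
\]
Since $\E_Q[u]\le0$, we have $0\le m_s(x)\le b+L\|x\|-\phi^*(x)$, with $b$ as in the proof of Lemma \ref{lem:pot}. Also $m_s$ is Lipschitz. By dominated convergence, it suffices to show that $m_s(x)\to0$ for each $x$ as $s\to\infty$.

Fix $x$ and $\delta>0$. By \eqref{eq:ext}, the open set $U=\{y:\phi^*(y)+L\|x-y\|<\phi^*(x)+\delta\}$ meets $\supp P$, so $p:=\int_Ue^{\phi^*}dP>0$. Since $u+\phi^*$ is $L$-Lipschitz, $u>u(x)-\delta$ on $U$. With $a=(u(x)-\delta)^+$, it follows that $(e^{u/2}-1)^2\ge a^2/4$ on $U$, and \eqref{eq:mid} with $\phi=\phi^*$ gives $\E_Q[u]\le-pa^2/4$. Therefore
\[
u(x)+s\,\E_Q[u]\le\delta+a-\frac{spa^2}{4}\le\delta+\frac1{sp}
\]
for every $u$. Let $s\to\infty$ and then $\delta\downarrow0$. The statement about $\F$ follows from Proposition \ref{prop:cvar} and the chain rule.
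\end{proof}

\subsection{Penalization by the unsmoothed CVaR}

Set $h=0$ and $r_0(z)=z^+$ in the definitions of $F$, $R$, $\Delta C_h$ and $\F$. Then $F$ is convex and tends to $+\infty$ as $|y|\to\infty$, so its minimizers form a compact interval $T=[q_-,q_+]$. The following formulas underlie the subgradient analysis in \cite[Appendix B]{Gamage}.

\begin{Proposition}
Along a right-admissible $\rho$, the right derivatives of $\CVaR^{Q,g}_{\alpha,0}$ and of $\F$ are
\[
\min_TR\qquad\text{and}\qquad\int\phi^*\,d\rho-2\lambda\,\Delta C_0(Q;\Ptar)\,\min_TR.
\]
If $-\rho$ is right-admissible, the left derivatives along $\rho$ are the same expressions with $\max$ in place of $\min$.
\end{Proposition}

\begin{proof}
Let $c_\delta=\min_\pm\{F(q_\pm\pm\delta)-F(q_\pm)\}/\delta>0$. Then \eqref{eq:cvar} holds with $q$ replaced by the point of $T$ nearest to $y$. For $\epsilon>0$ with $\epsilon\kappa\le c_\delta$, this gives
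\[
-\epsilon\kappa\delta\le\inf_{\R}(F+\epsilon R)-\min_{\R}F-\epsilon\min_TR\le0,
\]
where the upper bound comes from restricting the infimum to $T$. This proves the first formula. The second follows from Proposition \ref{prop:one} and the chain rule. Replacing $\rho$ by $-\rho$ gives the left derivatives.
\end{proof}

\end{document}
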